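# The Price of Graceful Degradation in General Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** General coded computing (GCC) places $K$ inputs along a curve, lets $N$ workers evaluate a function on that curve, and decodes with a univariate spline. It has no recovery threshold, so one code serves every amount of straggling. We ask which combinations of errors one code can achieve at different amounts of straggling, when its design points, encoder and spline decoder are all optimized. We answer this for twice differentiable functions on generic $d$-dimensional batches whose size exceeds the replication limit by a logarithmic factor. One explicit quantity decides achievability. The criterion is sharp up to constants for any fixed number of straggler levels, and up to polylogarithmic factors for the whole error profile.

With $n$ responding workers on average, the optimal mean-squared error is $\Theta(n^{-4/(2d-1)})$, whereas a space-filling curve gives $O(n^{-2/d})$. This gain cannot be graceful. One code keeps an unbounded gain for all $n\in[n_-,n_+]$ if and only if $n_+=o(n_-^{1+1/(2d-2)})$. We also determine the optimal loss under $S$ worst-case stragglers, which is $\Theta((S/N)^{1+4/(2d-1)})$ when $K\le N/2$.

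## I. Introduction

A master node that distributes function evaluations over many workers is delayed by the slowest of them. Coded computing adds redundancy so that these stragglers can be ignored. For polynomials, Lagrange coded computing [2] is exact above a recovery threshold and gives no guarantee below it. Berrut coded computing [3] and GCC [1] handle general functions, with an error that grows gradually as results are lost.

In GCC, each input receives a *design point* in an interval. The workers sample a curve passing near the inputs, and the master evaluates a spline fitted to their results at the design points. Moradi, Tahmasebi and Maddah-Ali [1] prove a loss of $O(S^3/N^3)$ with $S$ stragglers, and $O(\log^3N/N^3)$ with independent stragglers. They leave open the choice of design points and the optimality of the bounds.

The constants in these bounds depend on the batch, which is held fixed. Replication is exact when $K(S+1)\le N$, however, so coding is needed only for larger batches. There the design points matter, because they fix the order in which the curve visits the inputs. They must also be chosen before the master knows how many workers will respond. This leads to our question:

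> *Which errors can a single code achieve simultaneously at different amounts of straggling?*

Our contributions are as follows.

- **The achievable profiles.** Theorem 1 gives matching necessary and sufficient conditions. They show that an optimal code behaves like a threshold code: its loss rises steeply with fewer results, and does not improve over a polynomial range of additional results.
- **Worst-case stragglers.** Theorem 2 gives the optimal loss up to constants. The case $d=2$ has a regime that is absent in higher dimensions.
- **Independent stragglers.** Theorem 3 gives the best gain that one code can sustain over any range of straggling probabilities. Whenever a gain is possible, the natural-spline decoder of [1] attains it.

The closest work on design points is [4], which orders the batch along a short Hamiltonian path and reports empirical improvements. Ali [5] shows that fewer workers than replication cannot give arbitrarily small error for all Lipschitz functions, and [6] proves a lower bound for smoothing splines under adversarial corruption. Progressive accuracy for matrix products is studied in [7]. Our question is an analogue of successive refinement in source coding [8]. To our knowledge, it has not been studied for GCC.

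Several ingredients have precedents. Regions of length $\sqrt\varepsilon$ and width $\varepsilon$, and the resulting number $2d-1$, appear for $d=2,3$ in the traveling salesperson problems of Savla, Bullo and Frazzoli [9], [10]. Those results concern constrained tours, whereas our converse concerns the decoding error and assumes nothing about the encoder. The difficulty of carrying smoothness above order one through a one-dimensional ordering was noted by Schmidt-Hieber [11]; see also [12]. Our comparison of successive levels is in the spirit of Marchaud's inequality [13], and our encoders adapt classical space-filling constructions [14].

Sections II and III give the model and preliminaries. Sections IV–VI state the results, Section VII proves them, and Section VIII concludes. Auxiliary lemmas are proved in the Appendix.

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf e_1$ is the first coordinate vector. Positive constants $c,C,c_1,C_1,\dots$ depend only on $d$ and on the constant $A$ in Definition 1. The relation $a\asymp b$ means $cb\le a\le Cb$.

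## II. Problem Formulation

Let $d,K\ge2$, $\Omega=(0,1)$ and $Q=[0,1)^d$. The batch is $\mathbf x_1,\dots,\mathbf x_K\in Q$. We normalize the function class of [1] to

$$\mathcal C=\{f\in C^2(\mathbb R^d):\ |f(\mathbf 0)|\le1,\ \|\nabla f\|_2\le1,\ \|D^2f\|_{\rm op}\le1\}.$$

Vector-valued functions are treated componentwise. A *scheme* has three stages.

1. *Encoding.* The master chooses distinct points $\alpha_1,\dots,\alpha_K\in\Omega$ in any order, points $\beta_1<\dots<\beta_N$ in $\Omega$, and an encoder $u:\Omega\to\mathbb R^d$. These may depend on the batch, but not on $f$ or on the stragglers.
2. *Computation.* Worker $v$ computes $f(u(\beta_v))$. The workers in a set $\mathcal F\subseteq[N]$ respond. We call $\beta_v$, $v\in\mathcal F$, the *returned points*.
3. *Decoding.* From the responses, the master forms a continuous function $u_{\rm dec}$. It must be a polynomial of degree at most three on each of the $|\mathcal F|+1$ intervals cut out by the returned points.

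The decoders include smoothing splines with any rule for choosing the smoothing parameter, natural splines, and linear interpolation. Only finitely many values of $u$ are used, so $u$ can always be replaced by a function in the Sobolev space used in [1].

The loss is

$$\mathcal L(f,\mathcal F)=\frac1K\sum_{k=1}^K\big(u_{\rm dec}(\alpha_k)-f(\mathbf x_k)\big)^2 .$$

Let $R_{\mathcal F}$ be the longest run of consecutive stragglers, the quantity that controls the error estimates in [1]. We consider three criteria:

$$D_{\rm run}(S)=\sup_{f\in\mathcal C}\max_{R_{\mathcal F}\le S}\mathcal L,\qquad
D_{\rm wc}(S)=\sup_{f\in\mathcal C}\max_{|\mathcal F|\ge N-S}\mathcal L,\qquad
D_{\rm iid}(p)=\sup_{f\in\mathcal C}\mathbb E\,\mathcal L .$$

In the last one, workers straggle independently with probability $p$. All infima below are over schemes.

**Remark 1.** The relevant dimension is the intrinsic one. Suppose the inputs are $(\mathbf x_k,\Phi(\mathbf x_k))$ for a known $C^2$ map $\Phi$ on $\mathbb R^d$ with $\Phi(\mathbf0)=\mathbf0$ and bounded first and second derivatives. Our upper bounds apply to $f(\mathbf x,\Phi(\mathbf x))$ after rescaling, and our lower bounds apply to functions of the first $d$ coordinates. The constants then depend on the derivative bounds, but not on the ambient dimension.

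## III. Preliminaries

Our upper bounds hold for every batch. The lower bounds need a batch that is not concentrated near a few arcs.

**Definition 1.** A *tube* is a set
$$\{\mathbf x:\ \|\mathbf x-P(t)\|_\infty\le\tau\text{ for some }t\in[0,1]\},$$
where $\tau>0$ and $P:\mathbb R\to\mathbb R^d$ is a polynomial of degree at most three. Closed axis-parallel cubes are tubes. The batch is *generic*, with constant $A$, if every tube $T$ satisfies

$$|\{k:\mathbf x_k\in T\}|\le A\big(K\operatorname{vol}(T)+\log K\big). \tag{1}$$

**Lemma 1.** Independent samples from a density on $Q$ bounded by $B$ form a generic batch with probability at least $1-1/K$, where $A$ depends only on $d$ and $B$.

The *linear decoder* interpolates linearly between returned points and is constant beyond the extreme ones. It is zero if $\mathcal F=\emptyset$. We write $\operatorname{gap}(\alpha)$ for the length of the component of $\Omega\setminus\{\beta_v:v\in\mathcal F\}$ containing $\alpha$, with $\operatorname{gap}(\alpha)=0$ at returned points.

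**Definition 2.** A *profile* is a sequence $(n_j,\varepsilon_j)_{j\in[J]}$ with $0<n_1\le\dots\le n_J$ and $\varepsilon_1\ge\dots\ge\varepsilon_J>0$. For $i\le j$, put

$$\Lambda_{ij}=\varepsilon_j^{\,d-1}\max\big\{n_i\sqrt{\varepsilon_i},\ n_{i+1}\varepsilon_i,\ n_{i+2}\varepsilon_{i+1},\dots,n_j\varepsilon_{j-1}\big\},\qquad \Lambda=\min_{i\le j}\Lambda_{ij}. \tag{2}$$

In particular, $\Lambda_{jj}=n_j\varepsilon_j^{d-1/2}$. Multiplying all $n_j$ by $a$ multiplies $\Lambda$ by $a$. Multiplying all $\varepsilon_j$ by $b$ multiplies it by a factor between $b^{d-1/2}$ and $b^d$.

## IV. Achievable Degradation Profiles

We call $n=N/(S+1)$ the *level* of the run length $S$. It is, up to rounding, the number of results left when only every $(S+1)$-th worker responds.

**Theorem 1.** Let $N>S_1\ge\dots\ge S_J\ge0$ be integers, let $n_j=N/(S_j+1)$, and let $\varepsilon_1\ge\dots\ge\varepsilon_J>0$.

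(a) If $\Lambda\ge CJ$, then every batch has a scheme with $D_{\rm run}(S_j)\le\varepsilon_j^2$ for all $j$.

(b) If such a scheme exists for a generic batch with $K/\log K\ge Cn_J$, then $\Lambda\ge c/J^2$.

For fixed $J$, the two conditions agree up to constants. Dyadic levels cover all run lengths with $J=O(\log N)$. The condition on $K$ is within a logarithmic factor of the replication limit $K=n_J$.

Formula (2) has a geometric meaning. A curve passing within $\varepsilon_j$ of most inputs needs length about $\varepsilon_j^{1-d}$. At level $i$, the nonlinearity of $f$ limits each of the $n_i$ decoder pieces to length about $\sqrt{\varepsilon_i}$. The step from level $l$ to level $l+1$ adds length at most about $n_{l+1}\varepsilon_l$, because the finer curve stays close to the coarser one. Theorem 1 says that these are the only obstructions.

**Corollary 1.** Let the batch be generic, with $K/\log K$ at least $C$ times each level considered. Let $n=N/(S+1)$ and $D_*=n^{-4/(2d-1)}$.

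(i) *Optimal loss.* $\inf D_{\rm run}(S)\asymp D_*$.

(ii) *Cliff and plateau.* Suppose a scheme has loss $O(D_*)$ at level $n$, and let $\kappa\ge1$. Its loss at level $n/\kappa$ is at least of order $\min\{\kappa^4D_*,\sqrt{D_*}\}$. If $\kappa\le n^{1/(2d-1)}$, its loss at level $\kappa n$ is still of order $D_*$.

(iii) *Two levels.* One scheme can be order-optimal at two levels $n_1\le n_2$ if and only if $\min\{n_2/n_1,\ n_1^2/n_2\}=O(1)$.

Thus, once a code is optimal at level $n$, the next scale at which it can be optimal is $n^2$.

### A. Code Design

Our encoder scans the cube in straight rows of small cubes, scans each small cube in the same way, and repeats. Each row is extended at both ends, so that interpolation near an input does not cross into another row. The profile determines the cube sizes.

**Proposition 1.** Suppose a profile has $\Lambda\ge1$. For every batch there are distinct points $\alpha_k$ and an encoder $u:\Omega\to[-1,2]^d$, equal to $\mathbf x_k$ near $\alpha_k$, with the following property. For all choices of the $\beta_v$, all $\mathcal F\ne\emptyset$, all $f\in\mathcal C$, and all $k,j$, the linear decoder satisfies

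$$\operatorname{gap}(\alpha_k)\le\frac1{2^{d+3}Jn_j}\quad\Longrightarrow\quad|u_{\rm dec}(\alpha_k)-f(\mathbf x_k)|\le4\sqrt d\,\varepsilon_j. \tag{3}$$

### B. Converse

We say that the points $\alpha_k$ *reach accuracy $\varepsilon$ with $n$ pieces* if, for every $f\in\mathcal C$, there is a function $g$ such that

$$\frac1K\sum_k\big(g(\alpha_k)-f(\mathbf x_k)\big)^2\le\varepsilon^2$$

and $g$ is monotone on each member of a partition of $\Omega$ into at most $n$ intervals. The pieces are *cubic* if $g$ can also be taken to be a polynomial of degree at most three on each interval. The function $g$ may be discontinuous and may depend on $f$ arbitrarily. Every decoder in Section II has at most $3(|\mathcal F|+1)$ monotone cubic pieces.

**Proposition 2.** Let the batch be generic, and take a profile with $n_1\ge1$. Suppose that the $\alpha_k$ reach accuracy $\varepsilon_l$ with $n_l$ pieces for every $l\in[J]$. Assume that either

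(i) the pieces are cubic and $K/\log K\ge Cn_J$, or

(ii) $K/\log K\ge\varepsilon_J^{-d}$.

Then

$$\varepsilon_J^{\,d-1}\Big(n_1\sqrt{\varepsilon_1}+\sum_{l=1}^{J-1}(J-l)\,n_{l+1}\varepsilon_l\Big)\ge c. \tag{4}$$

Applying (4) to the levels $i,\dots,j$ gives $\Lambda_{ij}\ge c/J^2$.

**Remark 2.** A polynomial, or a rational function without real poles, of degree less than $|\mathcal F|$ has $O(|\mathcal F|)$ monotone pieces. By case (ii), Theorem 1(b) therefore also holds for the decoders of [2] and [3] when $K/\log K\ge\varepsilon_J^{-d}$.

## V. Worst-Case Straggler Setting

An adversary with $S$ erasures can open one long gap while leaving the rest of the curve fully sampled. The code must therefore work at two levels at once.

**Theorem 2.** Let $1\le S<N$ and $\sigma=S/N$, and let the batch be generic.

(a) If $K\le N/2$ and $K/\log K\ge C/\sigma$, then
$$\inf D_{\rm wc}(S)\asymp\sigma^{1+\frac4{2d-1}}.$$

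(b) If $K/\log K\ge CN$, then
$$\inf D_{\rm wc}(S)\asymp N^{-\frac4{2d-1}}+\Big(\frac\sigma{N^2}\Big)^{\frac1d}+\sigma^{1+\frac4{2d-1}}. \tag{5}$$

The middle term in (5) is the cost of serving both levels. For $d\ge3$, it never exceeds the larger of the other two. For $d=2$, it is the largest term when $N^{1/3}<S<N^{5/11}$.

## VI. Probabilistic Straggler Setting

Put $p_n=1-n/N$, so that $n$ workers respond on average. A space-filling curve gives $D_{\rm iid}(p_n)\le Cn^{-2/d}$ for all $n\in[1,N]$ at once, using only the gradient bound on $f$. We measure the gain against this baseline.

**Theorem 3.** Let $1\le n_-\le n_+\le N$, and let the batch be generic with $K/\log K\ge Cn_+$. Then

$$\inf\ \sup_{n_-\le n\le n_+}n^{2/d}D_{\rm iid}(p_n)\asymp\min\{1,\eta_*^2\},\qquad \eta_*=\Big(\frac{n_+^{2d-2}}{n_-^{2d-1}}\Big)^{\frac1{d(2d-1)}}. \tag{6}$$

If $\eta_*\le1$, this order is attained with equidistant $\beta_v$ and the natural cubic spline decoder.

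Taking $n_-=n_+$ shows that the optimal loss for a known $p$ has order $((1-p)N)^{-4/(2d-1)}$. For example, when $d=2$, a tuned code achieves $n^{-4/3}$. Once $n_+\ge n_-^{3/2}$, no code improves on $n^{-1}$ by more than a constant factor throughout the range.

## VII. Proofs of the Main Results

### A. Proof of Proposition 1

For any encoder with values in $[-1,2]^d$, the linear decoder has error at most $2\sqrt d$. We may therefore discard the levels with $\varepsilon_j>1$. They form an initial segment, so the remaining profile still has $\Lambda\ge1$. If no level remains, there is nothing to prove. Assume from now on that $\varepsilon_1\le1$, and set $\varepsilon_0=1$.

*Step 1: Grouping the levels.* Given $j\ge1$, let $i\in[j]$ be the largest index with $n_i\varepsilon_{i-1}\ge\varepsilon_j^{1-d}$. Such an index exists because $\Lambda_{1j}\ge1$ and $n_1\varepsilon_0\ge n_1\sqrt{\varepsilon_1}$. For $i\le l\le j$, the maximality of $i$ and the inequality $\Lambda_{lj}\ge1$ force $n_l\sqrt{\varepsilon_l}\ge\varepsilon_j^{1-d}$.

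Start with $j=J$ and repeat with $j=i-1$. This gives indices $0=j_0<j_1<\dots<j_m=J$ such that

$$n_l\,\varepsilon_{j_{r-1}}\ge\varepsilon_{j_r}^{1-d},\qquad n_l\sqrt{\varepsilon_l}\ge\varepsilon_{j_r}^{1-d}\qquad(j_{r-1}<l\le j_r). \tag{7}$$

*Step 2: The encoder.* For $0\le r\le m$, let $a_r$ be the power of two in $(\varepsilon_{j_r}/2,\varepsilon_{j_r}]$, and let $h_r=a_r^d(1+2/J)^{-r}$. Then $a_0=h_0=1$ and $h_r\ge a_r^d/8$. For $r\ge1$, put

$$b_r=a_{r-1}/a_r\in\mathbb N,\qquad \gamma_r=b_rh_r/J,\qquad s_r=a_r/h_r .$$

We assign to each half-open dyadic cube of side $a_r$ in $Q$ a half-open interval of length $h_r$, its *stage-$r$ slot*. The slot of $Q$ is $[0,1)$.

A cube of side $a_{r-1}$ consists of $b_r^{d-1}$ rows, each made of $b_r$ cubes of side $a_r$ in direction $\mathbf e_1$. Divide its slot into $b_r^{d-1}$ equal *row intervals*, one for each row. Each has length $b_rh_r+2\gamma_r$. Divide it into a *guard* of length $\gamma_r$, the slots of the row's cubes in increasing order, and a second guard.

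Suppose the first cube of the row has lower corner $\mathbf z$, and its slot starts at $t_0$. Define

$$L(t)=\mathbf z+s_r(t-t_0)\mathbf e_1,$$

and set $u=L$ on both guards.

Finally, choose distinct points $\alpha_k$, each in the interior of the stage-$m$ slot of the cube containing $\mathbf x_k$. On each stage-$m$ slot, let $u$ take values in the corresponding cube, with $u=\mathbf x_k$ near $\alpha_k$.

*Step 3: The error.* On a stage-$r$ guard, $u$ is within $\ell_\infty$-distance $s_r\gamma_r=a_{r-1}/J$ of its row. Hence, on any stage-$r$ slot, $u$ is within $a_r$ of the corresponding cube. In particular, $u$ takes values in $[-1,2]^d$.

The line $L$ maps each slot of its row into the corresponding cube. Thus $\|u-L\|_\infty\le2a_r$ on the whole row interval, and $\|L(\alpha_k)-\mathbf x_k\|_\infty\le a_r$ for the row containing $\mathbf x_k$. The interval $[\alpha_k-\gamma_r,\alpha_k+\gamma_r]$ lies in the interior of that row interval. Therefore

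$$\|u(t)-\mathbf x_k-s_r(t-\alpha_k)\mathbf e_1\|_\infty\le3a_r\qquad(|t-\alpha_k|\le\gamma_r). \tag{8}$$

Let $j_{r-1}<l\le j_r$ and $w=1/(2^{d+3}Jn_l)$. Then $a_r\le\varepsilon_l$, and (7) gives

$$\gamma_r\ge\frac{a_{r-1}a_r^{d-1}}{8J}\ge w,\qquad s_rw\le2^{d+2}\varepsilon_{j_r}^{1-d}\,w\le\tfrac12\sqrt{\varepsilon_l}.$$

For $|t-\alpha_k|\le w$, Taylor's theorem and (8) now yield

$$\big|f(u(t))-f(\mathbf x_k)-s_r(t-\alpha_k)\,\partial_1f(\mathbf x_k)\big|\le3\sqrt d\,\varepsilon_l+\varepsilon_l/8 .$$

Suppose $\operatorname{gap}(\alpha_k)\le w$. Since $[\alpha_k-w,\alpha_k+w]\subset\Omega$, either $\alpha_k$ is returned, or both ends of its gap are returned points in this interval. Linear interpolation at $\alpha_k$ cancels the term that is linear in $t-\alpha_k$. This proves (3). ∎

### B. Proof of Proposition 2

Relabel the batch so that $\alpha_1<\dots<\alpha_K$. The following lemma is the only step that uses nonlinear functions $f$.

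**Lemma 2.** Suppose the $\alpha_k$ reach accuracy $\varepsilon$ with $n\ge1$ pieces. Then there are at most $64n$ sets $B_1,B_2,\ldots\subseteq[K]$, of total size at least $2^{-d-1}K$, such that:

- every index in $B_i$ precedes every index in $B_{i+1}$;
- the inputs indexed by each $B_i$ lie in an axis-parallel cube of side $C_1\sqrt\varepsilon$.

Let $W$ be the expression in parentheses in (4). If $J=1$ and $\varepsilon_1>1$, then (4) is trivial. In all other cases,

$$Jn_1\varepsilon_1\le2W,\qquad n_J\varepsilon_J\le W. \tag{9}$$

*Step 1: Inputs that are accurate at every level.* Apply Lemma 2 to $(n_1,\varepsilon_1)$. The $d$ coordinate functions belong to $\mathcal C$. Let $\mathbf g_l:\Omega\to\mathbb R^d$ collect their approximants at level $l$, and put $\tau_l=C_2(J-l+1)\varepsilon_l$.

By Markov's inequality, the number of indices $k$ with $\|\mathbf g_l(\alpha_k)-\mathbf x_k\|_\infty>\tau_l$ for some $l$ is at most

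$$dK\sum_l(\varepsilon_l/\tau_l)^2\le2dK/C_2^2.$$

Choose $C_2$ so that this is at most $2^{-d-2}K$, and delete these indices from the $B_i$. At least $2^{-d-2}K$ indices remain.

*Step 2: Growth of length.* Let

$$V_l=\sum\|\mathbf g_l(\alpha_k)-\mathbf g_l(\alpha_{k'})\|_1,$$

where the sum is over pairs $k<k'$ that are consecutive elements of the same $B_i$.

There is a partition of $\Omega$ into at most $dn_l$ intervals on which all coordinates of $\mathbf g_l$ are monotone, and also cubic in case (i). Since the $B_i$ are ordered, this partition cuts them into at most $(d+64)n_l$ nonempty sets, which we call *chains*. By monotonicity, $V_l$ does not change if we keep only the first and last index of each chain. The resulting sum has at most $Cn_l$ terms.

For $l=1$, each term is at most $d(C_1\sqrt{\varepsilon_1}+2\tau_1)$. For $l\ge2$, each term exceeds the corresponding increment of $\mathbf g_{l-1}$ by at most $2d(\tau_{l-1}+\tau_l)\le4d\tau_{l-1}$. Those increments of $\mathbf g_{l-1}$ sum to at most $V_{l-1}$, by the triangle inequality. Hence

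$$V_1\le Cn_1(\sqrt{\varepsilon_1}+\tau_1),\qquad V_l\le V_{l-1}+Cn_l\tau_{l-1}.$$

Summing, and using (9) and $J-l+1\le2(J-l)$ for $l<J$, gives $V_J\le CW$.

*Step 3: Covering the batch.* Consider a chain at level $J$, with first and last indices $k,k'$. In case (i), associate with it the cubic arc $\mathbf g_J([\alpha_k,\alpha_{k'}])$. In case (ii), use the polygonal path through the values of $\mathbf g_J$ on the chain. In both cases, monotonicity shows that the path has $\ell_1$-length $\lambda=\|\mathbf g_J(\alpha_k)-\mathbf g_J(\alpha_{k'})\|_1$.

The $\tau_J$-neighborhood of the path in the $\ell_\infty$ norm contains the chain's inputs. It is covered by at most $\lambda/\tau_J+1$ cubes of side $4\tau_J$. By (9), the total number of cubes over all chains is at most

$$V_J/\tau_J+Cn_J\le CW/\varepsilon_J.$$

In case (i), the neighborhoods are at most $Cn_J$ tubes whose volumes sum to at most $CW\varepsilon_J^{d-1}$. By (1),

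$$2^{-d-2}K\le CKW\varepsilon_J^{d-1}+Cn_J\log K.$$

The last term is at most $2^{-d-3}K$ if the constant in hypothesis (i) is large enough. This gives (4).

In case (ii), (1) shows that each cube contains at most $CK\varepsilon_J^d$ inputs. Hence $2^{-d-2}K\le CKW\varepsilon_J^{d-1}$, which again gives (4). ∎

### C. Proof of Theorem 1

(a) Take $\beta_v=v/(N+1)$. If $R_{\mathcal F}\le S_j$, then $\mathcal F\neq\emptyset$ and every gap has length at most $1/n_j$. Apply Proposition 1 to the profile

$$\Big(\frac{n_j}{2^{d+3}J},\ \frac{\varepsilon_j}{4\sqrt d}\Big)_{j\in[J]}.$$

Its value of $\Lambda$ is at least one when $C\ge2^{d+3}(4\sqrt d)^d$.

(b) Let $\mathcal F_j$ consist of the multiples of $S_j+1$ in $[N]$. Then $R_{\mathcal F_j}\le S_j$ and $|\mathcal F_j|\le n_j$. So the $\alpha_k$ reach accuracy $\varepsilon_j$ with $6n_j$ cubic pieces, and Proposition 2 applies. ∎

### D. Proof of Corollary 1

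Part (i) is the case $J=1$ of Theorem 1.

For (ii), let $\varepsilon^2$ be the loss at level $n$, and let $\delta^2$ be the loss at the other level. By (i) and the hypothesis, $n\varepsilon^{d-1/2}$ is bounded above and below. Here the constants may also depend on the constant in $O(D_*)$. Since $D_{\rm run}$ is monotone, the two levels form a profile, so $\Lambda_{12}\ge c$.

At level $n/\kappa$, this reads $n\varepsilon^{d-1}\max\{\sqrt\delta/\kappa,\delta\}\ge c$. Hence $\delta\ge c\min\{\kappa^2\varepsilon,\sqrt\varepsilon\}$.

At level $\kappa n$, it reads $n\delta^{d-1}\max\{\sqrt\varepsilon,\kappa\varepsilon\}\ge c$. If $\kappa\le n^{1/(2d-1)}$, then $\kappa\varepsilon\le C\sqrt\varepsilon$, and so $\delta\ge c\varepsilon$.

For (iii), put $\varepsilon_j=\Gamma n_j^{-2/(2d-1)}$. Then $\Lambda_{11}=\Lambda_{22}=\Gamma^{d-1/2}$ and

$$\Lambda_{12}=\max\Big\{\Gamma^{d-\frac12}(n_1/n_2)^{\frac{2d-2}{2d-1}},\ \Gamma^{d}(n_2/n_1^2)^{\frac1{2d-1}}\Big\}.$$

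By Theorem 1, a bounded $\Gamma$ is achievable exactly under the stated condition. ∎

### E. Proof of Theorem 2

*Lower bounds.* Fix a scheme and any $D>D_{\rm wc}(S)$. Split the workers into $\lceil N/S\rceil\le2/\sigma$ consecutive blocks of size at most $S$. When one block straggles, the decoder is a single cubic on the gap containing that block. These gaps cover $\Omega$.

For a given $f$, patch these cubics together along a partition of $\Omega$ into intervals, one inside each gap. The result has mean-squared error at most $2D/\sigma$. So the $\alpha_k$ reach accuracy $\sqrt{2D/\sigma}$ with $6/\sigma$ cubic pieces. Proposition 2 with $J=1$ gives

$$D\ge c\,\sigma^{1+4/(2d-1)}$$

in both (a) and (b).

Taking $\mathcal F=[N]$ shows that the $\alpha_k$ also reach accuracy $\sqrt{2D}$ with $6N$ cubic pieces. In case (b), Proposition 2 applies to both levels together. The inequalities $\Lambda_{22}\ge c$ and $\Lambda_{12}\ge c$ give

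$$D\ge cN^{-4/(2d-1)},\qquad D\ge c\min\big\{\sigma^{5/(2d-1)},\ (\sigma/N^2)^{1/d}\big\}.$$

If $(\sigma/N^2)^{1/d}\le N^{-4/(2d-1)}$, we are done. Otherwise $N^{-2}<\sigma^{2d-1}$, so

$$(\sigma/N^2)^{1/d}<\sigma^2\le\sigma^{5/(2d-1)}.$$

The minimum is then the middle term of (5). For $d\ge3$ we also have $\sigma^2\le\sigma^{1+4/(2d-1)}$, which explains why that term is then redundant.

*Upper bounds.* We use the linear decoder. Let $M=\lfloor N/2\rfloor$, and include the points $v/(M+1)$, $v\in[M]$, among the $\beta_v$. Without stragglers, all gaps have length at most $2/N$. With $S$ stragglers, they have length at most $2(S+1)/N\le4\sigma$. Put $n_1=2^{-d-6}/\sigma$.

(a) Apply Proposition 1 with $J=1$ and $\varepsilon_1=n_1^{-2/(2d-1)}$. Every input then has error at most $4\sqrt d\,\varepsilon_1$.

Place the other $N-M$ decoder points in clusters of radius $\zeta$ around the $\alpha_k$, with at least $\lfloor N/(2K)\rfloor\ge N/(4K)$ points in each cluster. For small $\zeta$, every worker whose point is within $\zeta$ of $\alpha_k$ computes $f(\mathbf x_k)$. If one of them responds, the interpolation weight on any point outside the cluster is $O(\zeta)$. The error at $\alpha_k$ then tends to zero with $\zeta$, uniformly in $f$ and $\mathcal F$.

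At most $4\sigma K$ clusters can be erased completely. Hence $D_{\rm wc}(S)\le C\sigma\varepsilon_1^2$ for small $\zeta$, as required.

(b) Let $D_0$ be the right side of (5). Put

$$n_2=2^{-d-6}N,\qquad \varepsilon_2=C_3\sqrt{D_0},\qquad \varepsilon_1=\varepsilon_2/\sqrt\sigma.$$

For large $C_3$, the three terms of (5) ensure $\Lambda_{22}\ge1$, $\Lambda_{12}\ge1$ and $\Lambda_{11}\ge1$, respectively. Apply Proposition 1.

Let $q=\lceil2K/N\rceil\le4K/N$. Add every $q$-th of the points $\alpha_k$, in increasing order, to the decoder points. This adds at most $N/2$ points, and we complete the set arbitrarily to $N$ points.

If $\operatorname{gap}(\alpha_k)>2/N$, then $\alpha_k$ lies strictly between the two neighbors of some straggling $\beta_v$, where $0$ and $1$ count as neighbors. There are at most $2qS\le8\sigma K$ such indices. By (3),

$$D_{\rm wc}(S)\le16d\,(\varepsilon_2^2+8\sigma\varepsilon_1^2)\le CD_0 .\qquad∎$$

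### F. Proof of Theorem 3

*Lower bound.* Suppose that $D_{\rm iid}(p_n)\le\eta^2n^{-2/d}$ on $[n_-,n_+]$, for some $\eta>0$. By Markov's inequality, $|\mathcal F|\le2n$ with probability at least $1/2$. For each $f$, some such $\mathcal F$ therefore has loss at most $2\eta^2n^{-2/d}$. So the $\alpha_k$ reach accuracy $\sqrt2\,\eta n^{-1/d}$ with $9n$ cubic pieces.

Let $J=1+\lceil\log_2(n_+/n_-)\rceil$ and $n_l=\max\{n_-,2^{l-J}n_+\}$. Since $d\ge2$,

$$\sum_{l<J}(J-l)\,n_{l+1}n_l^{-1/d}\le Cn_+^{1-1/d}.$$

Applying (4) to the profile $(9n_l,\sqrt2\,\eta n_l^{-1/d})$ gives

$$c\le\eta^{d-1}n_+^{-1+1/d}\Big(\eta^{1/2}n_-^{1-1/(2d)}+\eta\,n_+^{1-1/d}\Big)=(\eta/\eta_*)^{d-1/2}+\eta^d .$$

Thus $\eta\ge c\min\{1,\eta_*\}$.

*Upper bound.* Take $\beta_v=v/(N+1)$. We use the following estimates.

**Lemma 3.** Let $p=p_n$ with $1\le n\le N$, and let $\alpha\in\Omega$. Then $\mathbb E\operatorname{gap}(\alpha)\le C/n$. Moreover, let $s$ be the natural cubic spline interpolating $g\in C^2[0,1]$ at the returned points, with $s=0$ if $|\mathcal F|\le1$. Then

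$$\mathbb E\,|s(\alpha)-g(\alpha)|^2\le C(\|g\|_\infty+\|g''\|_\infty)^2n^{-4}.$$

For the baseline, let $u:[0,1]\to[0,1]^d$ be a surjection with $\|u(t)-u(t')\|_2\le C|t-t'|^{1/d}$, such as the Peano curve [15]. Choose distinct $\alpha_k\in\Omega$ within $1/N$ of preimages of the $\mathbf x_k$. The linear decoder has error at most $C(\operatorname{gap}(\alpha_k)+1/N)^{1/d}$. Lemma 3 and Jensen's inequality give $D_{\rm iid}(p_n)\le Cn^{-2/d}$ for all $n\in[1,N]$.

Now suppose $\eta_*\le1$. Put $\omega=n_+^{1/d}/\eta_*\ge1$, and use the encoder with coordinates

$$u_i(t)=\tfrac12\big(1+\cos(2\pi\omega^{i-1}t)\big),\qquad i\in[d].$$

Given $\mathbf x\in Q$, we construct nested intervals $I_i$ of length $\omega^{-i}$, starting from $I_0=[0,1]$. On $I_{i-1}$, the function $u_i$ runs through a full period, so it takes the value $x_i$. Choose $I_i\subseteq I_{i-1}$ to contain such a point. Then $|u_i-x_i|\le\pi/\omega$ on $I_i$.

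We can therefore choose distinct $\alpha_k$ with $\|u(\alpha_k)-\mathbf x_k\|_\infty\le\pi/\omega$. The function $g=f\circ u$ satisfies $\|g\|_\infty+\|g''\|_\infty\le C\omega^{2d-2}$. With the natural spline decoder, Lemma 3 gives

$$D_{\rm iid}(p_n)\le C\big(\omega^{-1}+\omega^{2d-2}n^{-2}\big)^2 .$$

The definition of $\eta_*$ gives $\omega^{2d-2}=\eta_*n_-^{2-1/d}$. Hence both terms in the parentheses are at most $\eta_*n^{-1/d}$ for $n\in[n_-,n_+]$. ∎

## VIII. Conclusion and Future Directions

We have characterized the errors that one GCC scheme can achieve at several straggler levels, and derived optimal rates in both straggler models of [1]. Well-chosen design points improve the loss from $n^{-2/d}$ to $n^{-2/(d-1/2)}$, but the improvement brings back threshold behavior.

These limits come from decoding along a curve. Multivariate interpolation from $n$ grid samples has squared error $O(n^{-4/d})$, so our converse does not extend to arbitrary decoders. Three questions remain open.

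- **Intermediate batches.** We have not determined the loss within a logarithmic factor above the replication limit, or between the ranges of $K$ in Theorem 2(a) and (b).
- **A single smoothing parameter.** Theorems 1(a) and 2 use linear interpolation. We do not know whether a cubic smoothing spline with one global parameter attains the same bounds.
- **Constants.** Our constants grow rapidly with $d$, and the two conditions in Theorem 1 differ by a factor of order $J^3$.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

By the Tarski–Seidenberg theorem, tubes are the fibers of one semialgebraic set, parametrized by $\tau$ and the coefficients of $P$. Such a family has finite VC dimension $V=V(d)$ [16, Ch. 5].

Let $\mu$ be the sampling distribution and $\nu$ the empirical distribution. We use the relative Vapnik–Chervonenkis inequality [17, Sec. 5.1], together with Sauer's lemma. With probability at least $1-1/K$, every set $T$ in a family of VC dimension $V$ satisfies

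$$\nu(T)-\mu(T)\le2\sqrt{\nu(T)\theta},\qquad\theta=\frac{V\log(2K+1)+\log(4K)}K .$$

Since $2\sqrt{\nu(T)\theta}\le\nu(T)/2+2\theta$, we get $\nu(T)\le2B\operatorname{vol}(T)+4\theta$. This implies (1). ∎

### B. Proof of Lemma 2

Put $\ell=C_1\sqrt\varepsilon$. If $\ell\ge1$, take the single set $[K]$. Otherwise, tile space by the cubes $\ell(\mathbf z+Q)$, $\mathbf z\in\mathbb Z^d$, and group them by the residue of $\mathbf z$ modulo $2$. For some residue class, the set $I$ of indices of inputs in its cubes has $|I|\ge2^{-d}K$.

Let $M=32\lceil n\rceil\le64n$. If $|I|\le M$, take singletons. Otherwise, split $I$ into $M$ nonempty consecutive blocks, each of size at most $2|I|/M$.

Fix a smooth function $\varphi$, equal to one on $[0,1]^d$ and supported in $(-1/2,3/2)^d$. For signs $\xi_{\mathbf z}\in\{\pm1\}$, define

$$f(\mathbf x)=c_1\ell^2\sum_{\mathbf z}\xi_{\mathbf z}\,\varphi(\mathbf x/\ell-\mathbf z),$$

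where the sum is over the cubes of the chosen class that meet $Q$. The supports are disjoint and $\ell<1$, so $f\in\mathcal C$ for a small constant $c_1$. Also $f(\mathbf x_k)=\pm c_1\ell^2$ for $k\in I$.

For a block $B$, let $N_+$ and $N_-$ count its positive and negative values $f(\mathbf x_k)$. Put $\mu_B=\min\{N_+,N_-\}$.

Let $g$ be an approximant of $f$ with at most $n$ pieces, and count zero as positive. The sequence $g(\alpha_k)$ changes sign fewer than $2n$ times. The blocks on which its sign is not constant therefore contribute at most $2n|I|/M\le|I|/16$ to $\sum_B\mu_B$.

Every other block contains at least $\mu_B$ indices with $|g(\alpha_k)-f(\mathbf x_k)|\ge c_1\ell^2$. These blocks contribute at most

$$\frac{K\varepsilon^2}{c_1^2\ell^4}=\frac K{c_1^2C_1^4}\le\frac{|I|}{16},$$

provided $C_1$ is large. Hence $\sum_B\mu_B\le|I|/8$ for every choice of signs.

Now choose the signs independently and uniformly. Let $m_B$ be the largest number of inputs of $B$ in one cube. At least $|B|(|B|-m_B)$ ordered pairs of indices in $B$ belong to different cubes, and each such pair has signs $(+,-)$ with probability $1/4$. Therefore

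$$\mathbb E\,\mu_B\ge\frac{\mathbb E[N_+N_-]}{|B|}\ge\frac{|B|-m_B}4 .$$

It follows that $\sum_Bm_B\ge|I|/2$. Keeping, in each block, the indices in its most populated cube gives the required sets. ∎

### C. Proof of Lemma 3

An open subinterval of $\Omega$ of length $z$ contains at least $zN-1$ of the points $\beta_v$. The number $X$ of returned points in it is binomial, with mean at least $zn-1$. Thus

$$\Pr(X\le1)\le2\,\mathbb E\,2^{-X}\le2e^{-\mathbb EX/2}\le4e^{-zn/2}. \tag{10}$$

If $\operatorname{gap}(\alpha)>2z$, then one of $(\alpha-z,\alpha)$ and $(\alpha,\alpha+z)$ lies in $\Omega$ and contains no returned point. Integrating (10) proves the first claim.

Let $Z$ be the distance from $\alpha$ to the second nearest returned point, with $Z=1$ if $|\mathcal F|\le1$. For $z<1$, the interval $(\alpha-z,\alpha+z)\cap\Omega$ has length at least $z$. So (10) gives $\Pr(Z>z)\le4e^{-zn/2}$, and hence $\mathbb EZ^4\le Cn^{-4}$.

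Suppose the returned points are $t_1<\dots<t_m$, with $m\ge2$. The function $s''$ is continuous and piecewise linear, and it vanishes outside $(t_1,t_m)$. At the interior knots, it satisfies the classical equations [18]

$$\theta_is''(t_{i-1})+2s''(t_i)+(1-\theta_i)s''(t_{i+1})=6\,g[t_{i-1},t_i,t_{i+1}],\qquad\theta_i=\frac{t_i-t_{i-1}}{t_{i+1}-t_{i-1}},$$

where the bracket denotes a divided difference. The right side has absolute value at most $3\|g''\|_\infty$. Evaluating at a knot where $|s''|$ is largest gives $\|s''\|_\infty\le3\|g''\|_\infty$.

Since $s-g$ vanishes at the two returned points nearest to $\alpha$,

$$|s(\alpha)-g(\alpha)|\le\tfrac12\|s''-g''\|_\infty Z^2\le2\|g''\|_\infty Z^2 .$$

If $|\mathcal F|\le1$, the error is at most $\|g\|_\infty Z^2$. Squaring and taking expectations completes the proof. ∎
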